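# Sharp Second-Order Bounds for Sequential Federated Learning on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated training can visit its clients in parallel (PFL) or one after another (SFL). For SFL with $M$ clients, $K$ local steps and $R$ rounds, Li and Lyu (2025) showed that heterogeneity causes an error of order $1/(MR^2)$ on strongly convex objectives. They left open what happens under assumptions on the Hessians. We bound the error of the same algorithm in terms of the Hessian dissimilarity $\delta$ and the Hessian Lipschitz constant $H\in[0,\infty]$. For $H=\infty$ we recover their rates. For finite $H$ and fixed problem constants, the heterogeneity error drops to
$$\tilde O\Big(\frac1{(MKR)^2}+\frac1{MR^3}\Big).$$
The upper bounds cover strongly convex, general convex and non-convex objectives. In both convex cases we prove lower bounds that match in every parameter, up to logarithms in the strongly convex case and up to absolute constants in the general convex case. On quadratic objectives, this identifies the level of Hessian dissimilarity at which SFL overtakes PFL.

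## 1 Introduction

In Federated Learning, several clients train one model without pooling their data. In PFL, all clients start a round from the same model and their results are averaged. In SFL, the model is passed from client to client in a random order.

Li and Lyu (2025) proved upper bounds for SFL, and matching lower bounds in the convex cases. The hard objectives behind their matching bounds have a second derivative that jumps at the minimizer. The bounds therefore need not be sharp for least squares, logistic regression or other losses with Lipschitz Hessians. They also do not explain two of the authors' quadratic experiments, in which SFL does not outperform PFL. Their conclusion proposes Hessian assumptions as a future direction.

Two obstacles separate this problem from the second-order theory of SGD with Random Reshuffling (SGD-RR), which is SFL with $K=1$ and exact gradients.

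(i) *A client is not one large step.* Treating $K$ steps of size $\eta$ as one step gives a bias of order $\eta K$. The true leading bias has order $\eta$, because a client's own drift nearly cancels the mean drift of its predecessors.

(ii) *Expanding around the minimizer is too costly.* Such an expansion loses powers of the condition number, and it is unavailable in the general convex case, where the iterates may stay far from the minimizer.

Our contributions are the following.

- We prove upper bounds for all three cases (Theorem 1 and Corollary 2). They contain the rates of Li and Lyu as the case $H=\infty$.
- We prove matching lower bounds for arbitrary weighted averages of the global models in the convex cases (Theorem 3). When $R$ is large enough, they hold for every learning rate $\eta\le1/L$.
- We show that, on quadratics, the worst-case errors of SFL and PFL cross at $\delta^2\asymp\mu L/(MR)$, up to logarithms (Section 5).

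## 2 Related Work

The closest works are Li and Lyu (2023, 2025). Cho et al. (2023) and Malinovsky et al. (2023) study cyclic client participation. These analyses use first-order assumptions.

For SGD-RR, sharp first-order bounds are due to Mishchenko et al. (2020), Cha et al. (2023) and, for large learning rates, Liu (2026). Under Lipschitz Hessians, Gürbüzbalaban et al. (2021) analyzed averaging asymptotically, and HaoChen and Sra (2019) gave finite-time bounds. On quadratics, the last-iterate rate is $1/(MR)^2+1/(MR^3)$ (Safran and Shamir, 2020; Rajput et al., 2020; Ahn et al., 2020). Safran and Shamir (2021) found its dependence on the condition number $\kappa$ for commuting Hessians.

J. Li (2026) proved the same rate for $R\gtrsim\kappa^2$, assuming only that the average objective is strongly convex with a Lipschitz Hessian. The survey of Emmanouilidis (2026) lists the dependence on $\kappa$ in that setting as open. We assume more than J. Li, namely convexity and a Lipschitz Hessian for each client, and we average the iterates. In return we obtain the sharp dependence on all parameters, a threshold linear in $\kappa$, and the general convex case. To our knowledge these are new even for $K=1$. The gain of $K^2$ from local steps has no counterpart in SGD-RR.

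For PFL, second-order conditions were studied by Karimireddy et al. (2020), Glasgow et al. (2022) and Patel et al. (2024, 2026).

We borrow several ideas. Random ordering is known to cancel error terms in products of exact flows (Childs et al., 2019), and Shaw and Whalley (2025) view SGD-RR as a splitting method. Comparison with a linear recursion goes back to Polyak and Juditsky (1992). Our hard instances use the balanced signs of Safran and Shamir (2020). Turning fluctuations into drift through a nonlinearity follows Rajput et al. (2020) and Cha et al. (2023).

## 3 Setup

*Notation.* Norms are Euclidean or spectral. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants only, and $\tilde O$ also hides logarithms. The letters $c,C$ denote positive absolute constants that may change between lines.

*Problem formulation.* We minimize $F=\frac1M\sum_{m=1}^MF_m$ over $\mathbb R^d$, where $M\ge2$ and $F^*=\inf F>-\infty$.

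*Update rule of SFL.* Round $r$ draws a fresh uniform permutation $\pi$ of the clients and makes $N=MK$ steps. Step $t\in\{0,\dots,N-1\}$ is made by client $m_t=\pi_{\lfloor t/K\rfloor+1}$:
$$x_0=x^{(r)},\qquad x_{t+1}=x_t-\eta\big(\nabla F_{m_t}(x_t)+\xi_t\big),\qquad x^{(r+1)}=x_N .$$
Here $\xi_t$ is the gradient noise. This is Algorithm 1 of Li and Lyu (2025). We write $\gamma=\eta MK$ for the effective learning rate, which they denote by $\tilde\eta$.

*Update rule of PFL.* Every client makes $K$ steps from $x^{(r)}$, and $x^{(r+1)}$ is the average of the results.

## 4 Convergence Analysis of SFL

In the *convex cases*, each $F_m$ is convex, and $F$ is $\mu$-strongly convex with a minimizer $x^*$ satisfying $\|x^{(0)}-x^*\|\le D$. The strongly convex case is $\mu>0$, with $\kappa=L/\mu$. The general convex case is $\mu=0$. In the *non-convex case*, we put $\Delta=F(x^{(0)})-F^*$.

### 4.1 Assumptions

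**Assumption 1 (smoothness and stochasticity).** Each $F_m$ is $L$-smooth. Given the past and the current permutation, $\xi_t$ has mean zero and second moment at most $\sigma^2$.

**Assumption 2 (heterogeneity).** In the convex cases, $\frac1M\sum_m\|\nabla F_m(x^*)\|^2\le\zeta^2$. In the non-convex case, for all $x$,
$$\tfrac1M\textstyle\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2 .$$

**Assumption 3 (Hessians).** Each $\nabla^2F_m$ is $H$-Lipschitz. Moreover, $\|\nabla^2F_m(x)-\nabla^2F(x)\|\le\delta$ at $x=x^*$ in the convex cases, and at all $x$ in the non-convex case. The value $H=\infty$ means that this assumption is dropped, and we then put $\delta=L$.

Assumptions 1 and 2 are those of Li and Lyu's upper bounds. They introduce $\delta$ and $H$ in their experiments, with $H$ defined for $F$. We impose it on each $F_m$.

### 4.2 Upper Bounds of SFL

Let $\rho=\gamma\zeta/\sqrt M$, the typical distance that heterogeneity moves the model within a round. Let $\theta=1/K+\gamma L$, and define
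$$\mathcal E(\gamma,\tau)=\frac{\gamma\sigma^2}{MK}+\frac\gamma\tau L\rho^2+\min\{L,\tau\delta^2\}\frac{\theta^2\rho^2}{M}+\min\{L\rho^2,\tau H^2\rho^4\}.$$
The four terms come from gradient noise, the random order, Hessian dissimilarity and Hessian variation.

**Theorem 1.** There are absolute constants $c_0,c\in(0,1)$ such that the following hold under Assumptions 1–3.

- **Strongly convex and general convex:** Let $\gamma L\le c_0$ and $\tau=\min\{\gamma R,1/\mu\}$. The average $\bar x$ of $x^{(r)}$ over $\lfloor R/2\rfloor\le r<R$ satisfies
$$\mathbb EF(\bar x)-F^*\lesssim\frac{D^2}\tau e^{-c\mu\gamma R}+\mathcal E(\gamma,\tau).$$
- **Non-convex:** If $\gamma L(1+\beta/\sqrt M)\le c_0$, then
$$\min_{r<R}\mathbb E\|\nabla F(x^{(r)})\|^2\lesssim\frac\Delta{\gamma R}+\frac{L\gamma\sigma^2}{MK}+\gamma L^3\rho^2+\min\{L^2\rho^2,\ \eta^2\delta^2\zeta^2+H^2\rho^4\}.$$

The proof is in Appendix B. The source of the factor $1/K$ in $\theta$ is as follows. Start a round at $x^*$ and freeze the gradients at $g_m=\nabla F_m(x^*)$, which sum to zero. Each other client precedes client $m$ with probability $1/2$, so client $m$ receives a model with mean displacement $\frac{\eta K}2g_m$. Its own steps add $-\frac{\eta(K-1)}2g_m$ on average. Only $\frac\eta2g_m$ remains. In PFL the first contribution is absent.

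Put $\mathcal E_R(\tau)=\mathcal E(\tau/R,\tau)$. The strongly convex rate is $E_{\rm sc}=\mathcal E_R(1/\mu)$, that is,
$$E_{\rm sc}=\frac{\sigma^2}{\mu MKR}+\frac{L\zeta^2}{\mu^2MR^3}+\min\Big\{L,\frac{\delta^2}\mu\Big\}\Big(\frac1K+\frac\kappa R\Big)^2\frac{\zeta^2}{\mu^2M^2R^2}+\min\Big\{\frac{L\zeta^2}{\mu^2MR^2},\frac{H^2\zeta^4}{\mu^5M^2R^4}\Big\}.$$
The general convex rate is $E_{\rm c}=D^2/\tau_*$, where $\tau_*$ solves $\tau\mathcal E_R(\tau)=D^2$. If $\sigma=\zeta=0$, we set $\tau_*=\infty$. Explicitly,
$$\begin{aligned}E_{\rm c}\asymp{}&\frac{\sigma D}{\sqrt{MKR}}+\Big(\frac{L\zeta^2D^4}{MR^3}\Big)^{1/3}+\Big(\frac{\min\{L,HD\}\zeta^2D^4}{MR^2}\Big)^{1/3}\\&+\min\Big\{\Big(\frac{L\zeta^2D^4}{(MKR)^2}\Big)^{1/3},\Big(\frac{\delta\zeta D^3}{MKR}\Big)^{1/2}\Big\}+\min\Big\{\Big(\frac{L^3\zeta^2D^8}{M^2R^4}\Big)^{1/5},\Big(\frac{\delta L\zeta D^5}{MR^2}\Big)^{1/3}\Big\}.\end{aligned}$$

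**Corollary 2.** A suitable constant learning rate gives the following bounds.

- **Strongly convex:** If $R\ge\kappa$, then $\mathbb EF(\bar x)-F^*=\tilde O(E_{\rm sc})+O(\mu D^2e^{-cR/\kappa})$.
- **General convex:** $\mathbb EF(\bar x)-F^*\lesssim LD^2/R+E_{\rm c}$.
- **Non-convex:**
$$\begin{aligned}\min_{r<R}\mathbb E\|\nabla F(x^{(r)})\|^2\lesssim{}&\frac{L\Delta(1+\beta/\sqrt M)}R+\Big(\frac{L\sigma^2\Delta}{MKR}\Big)^{1/2}+\Big(\frac{L^3\zeta^2\Delta^3}{MR^3}\Big)^{1/4}\\&+\min\Big\{\Big(\frac{L^2\zeta^2\Delta^2}{MR^2}\Big)^{1/3},\ \Big(\frac{\delta\zeta\Delta}{MKR}\Big)^{2/3}+\Big(\frac{H\zeta^2\Delta^2}{MR^2}\Big)^{2/5}\Big\}.\end{aligned}$$

Since $\gamma\le\tau$ and $\theta\le2$, we always have $\mathcal E\lesssim\gamma\sigma^2/(MK)+L\rho^2$, which is the error in Li and Lyu's theorem. For finite $H$ and fixed problem constants, their strongly convex heterogeneity term improves by a factor of order $\min\{R,MK^2\}$.

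### 4.3 Lower Bounds of SFL

Fix $\eta>0$ and weights $w_0,\dots,w_R\ge0$ that sum to one. Let $\operatorname{Err}(\eta,w)$ be the supremum of $\mathbb EF(\sum_rw_rx^{(r)})-F^*$ over all instances with the given parameters.

**Theorem 3.** There is an absolute constant $C_0$ such that the following hold for even $M$, all $K\ge1$, all $\eta\le1/L$ and all weights $w$.

- **Strongly convex:** If $R\ge\kappa\ge C_0$, then
$$\operatorname{Err}(\eta,w)\gtrsim\min\{\mu D^2,E_{\rm sc}\}.$$
- **General convex:** If $\eta\le1/(LMK)$, or if $R\ge C_0$ and $E_{\rm c}\ge LD^2/R$, then
$$\operatorname{Err}(\eta,w)\gtrsim\min\{LD^2,\ LD^2/R+E_{\rm c}\}.$$

The hard instances have dimension at most two, and all their local objectives are $\mu$-strongly convex.

The proof is in Appendix C.

*Key points and limitations.* In the strongly convex case, the bounds match up to logarithms when $E_{\rm sc}\le\mu D^2$ and $R\gtrsim\kappa\log(e+\mu D^2/E_{\rm sc})$. In the general convex case, they match up to constants for every $R$ among learning rates $\eta\le1/(LMK)$, since $x^{(0)}$ itself has error at most $LD^2$. This range contains the one considered by Li and Lyu.

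Our lower bounds concern constant learning rates and averages of the global models, and the instance may depend on $(\eta,w)$. When the optimization term dominates, larger learning rates can help, as Liu (2026) shows for $K=1$. We do not treat that regime, and we prove no non-convex lower bound.

## 5 Comparison Between PFL and SFL

Consider strongly convex quadratic problems with $\sigma=0$, and put $L_\delta=\min\{L,\delta^2/\mu\}$. The fixed-point bias of PFL on quadratics is well studied (see Patel et al., 2024). We record the form needed here and prove it in Appendix D.

**Proposition 4.** Let $h=\eta K\le1/(2L)$. Then PFL satisfies
$$F(x^{(R)})-F^*\lesssim LD^2e^{-\mu hR}+L_\delta h^2\zeta^2 .$$
If $K\ge2$, $M$ is even and $\kappa\ge16$, then every weighted average of its global models has worst-case error $\gtrsim\min\{\mu D^2,L_\delta\zeta^2/(\mu^2R^2)\}$.

For large $R$, the tuned errors are as follows, up to logarithms and in units of $\zeta^2/(\mu^2R^2)$.

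| Setting | PFL | SFL |
|---|---|---|
| First-order assumptions (Li and Lyu, 2025) | $L$ | $L/M$ |
| Quadratics with dissimilarity $\delta$ | $L_\delta$ | $\dfrac L{MR}+\dfrac{L_\delta}{M^2}\Big(\dfrac1K+\dfrac\kappa R\Big)^2$ |

*Key points.* PFL is better when $\delta^2\ll\mu L/(MR)$. Above this threshold SFL is better, and its advantage reaches order $M^2K^2$ as $R$ grows. The first-order bounds suggest a factor $M$ throughout.

This agrees with the quadratic experiments of Li and Lyu. SFL fails to win in their Groups 1 and 6, where $\delta=0$, and wins in Groups 2, 3, 7 and 8, where $\delta\asymp L$. We report no new experiments.

## 6 Conclusion

We have determined how Hessian dissimilarity and Hessian smoothness affect SFL in the convex cases, and improved the non-convex upper bound. Once the Hessians are Lipschitz, local steps reduce the heterogeneity error of SFL, which first-order bounds cannot show. This paper leaves open the second-order non-convex lower bound and the second-order rate for few rounds with large learning rates.

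## Appendix A. Notations

We write $h=\eta K=\gamma/M$, so that $h^2\zeta^2=\rho^2/M$. The symbols $\operatorname{avg}_m$ and $\operatorname{avg}_t$ denote averages over the clients and over $0\le t<N$. The constant $c_0$ is taken small enough for the finitely many absorptions below.

In the convex cases, put $g_m=\nabla F_m(x^*)$ and
$$G_m(v)=F_m(x^*+v)-F_m(x^*)-\langle g_m,v\rangle,\qquad G(v)=\operatorname{avg}_mG_m(v)=F(x^*+v)-F^*.$$
Call a function *centered* if it is convex and $L$-smooth and has minimum value $0$ at the origin. Both $G_m$ and $G$ are centered. For such a function $f$, define
$$f^y(v)=f(y+v)-f(y)-\langle\nabla f(y),v\rangle,$$
which is again centered.

If $H<\infty$, put $A_m=\nabla^2F_m(x^*)$, $A=\operatorname{avg}_mA_m$ and $B_m=A_m-A$. Then $\sum_mg_m=0$, $\sum_mB_m=0$, and
$$\|\nabla G_m(y)-A_my\|\le\tfrac H2\|y\|^2.\tag{1}$$
The *quadratic model* of a round uses that round's permutation:
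$$z_0=0,\qquad z_{t+1}=z_t-\eta(g_{m_t}+A_{m_t}z_t).$$
Put $b=\mathbb Ez_N$, $e_m=\operatorname{avg}_t\mathbb E[z_t\mid m_t=m]$ and $\bar e=\operatorname{avg}_me_m=\operatorname{avg}_t\mathbb Ez_t$. Since $\sum_mg_m=0$,
$$z_N=-\gamma\operatorname{avg}_tA_{m_t}z_t,\qquad b=-\gamma\operatorname{avg}_mA_me_m.\tag{2}$$
The *reference process* is
$$p^{(0)}=0,\qquad p^{(r+1)}=Jp^{(r)}+z_N^{(r)}-b,\qquad J=(I-\eta A)^N.$$
Finally, $\mathcal T=\{\lfloor R/2\rfloor,\dots,R-1\}$, and $\bar p$ is the average of $p^{(r)}$ over $\mathcal T$.

## Appendix B. Proofs of Theorem 1 and Corollary 2

### B.1 Convex Cases

The lemmas used here are proved in Appendix B.4. Write $\mathcal E=\mathcal E(\gamma,\tau)$.

*Step 1: the first-order bound.* Apply Lemma 7 to $v_t=x_t-x^*$ with $\Psi_t=G_{m_t}$, $q_t=g_{m_t}$, $n_t=0$ and $a=0$. Here $Q_N=0$, and Lemma 6(a) allows $Q=2\rho^2$. Lemma 8 and Jensen's inequality give
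$$\mathbb EF(\bar x)-F^*\lesssim\frac{D^2}\tau e^{-c\mu\gamma R}+\frac{\gamma\sigma^2}N+L\rho^2 .$$
This proves the claim if $H=\infty$ or $L\rho^2\le\tau H^2\rho^4$. From now on, $H<\infty$ and $\tau H^2\rho^4\le\mathcal E$.

Since $0\preceq A_m\preceq LI$, we may assume $\delta\le L$. Then
$$L\gamma^2\delta^2h^2\zeta^2\le\mathcal E.\tag{3}$$
Indeed, if $\tau L\ge1$, then $L\gamma^2\delta^2\le\theta^2\delta^2/L\le\theta^2\min\{L,\tau\delta^2\}$. If $\tau L<1$, the left side of (3) is at most $\gamma L\cdot L\rho^2\le(\gamma/\tau)L\rho^2$.

*Step 2: the bias.* We claim that, for every $v$,
$$2\langle b,v\rangle+2\|b\|^2\le\frac\gamma4G(v)+\frac{\gamma\|v\|^2}{64\tau}+C\gamma\big(\mathcal E+H\rho^2\|v\|\big).\tag{4}$$
For any vector $e$, Lemma 5(c) with $u=-8e$, together with (1), gives
$$-\langle A_me,v\rangle\le\tfrac18G_m(v)+4(L+H\|v\|)\|e\|^2.\tag{5}$$

Suppose that $L\le\tau\delta^2$. Apply (5) to $e=e_m$ and average over $m$. By (2), we also have $\|b\|^2\le\gamma^2L^2\operatorname{avg}_m\|e_m\|^2$. Lemma 9(b) now gives (4).

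Suppose instead that $L>\tau\delta^2$. Write $-b/\gamma=A\bar e+\operatorname{avg}_mB_me_m$. For the first part, apply (5) to $e=\bar e$ and average over $m$. Lemma 9(c) and (3) give $L\|\bar e\|^2\lesssim\mathcal E$ and $\|\bar e\|\lesssim\rho$. The second part has norm $O(\delta\theta h\zeta)$ by Lemma 9(b), so Young's inequality bounds its inner product with $v$ in absolute value by $\|v\|^2/(128\tau)+C\mathcal E$. Finally, since $\gamma\le\tau$,
$$\|b\|^2\lesssim\gamma^2\big(L^2\|\bar e\|^2+\delta^2\theta^2h^2\zeta^2\big)\lesssim\gamma\mathcal E .$$
This proves (4).

*Step 3: one round.* Let $v^{(r)}=x^{(r)}-x^*-p^{(r)}$. Condition on the rounds before $r$, and write $v=v^{(r)}$ and $p=p^{(r)}$. Within the round, put
$$p_t=(I-\eta A)^tp,\qquad y_t=p_t+z_t,\qquad v_t=x_t-x^*-y_t.$$
Then $v_0=v$ and $v^{(r+1)}=v_N+b$. Moreover, $y_{t+1}=y_t-\eta(g_{m_t}+A_{m_t}y_t-B_{m_t}p_t)$. Hence $v_t$ follows the recursion of Lemma 7 with
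$$\Psi_t=G_{m_t}^{y_t},\qquad n_t=\nabla G_{m_t}(y_t)-A_{m_t}y_t,\qquad q_t=B_{m_t}p_t.$$

We check the hypotheses of that lemma. Lemma 6(b) allows $Q=2\gamma^2\delta^2\|p\|^2/M$. The sum $Q_N=\eta\sum_tB_{m_t}(p_t-p)$ has mean zero. Since $\|p_t-p\|\le\gamma L\|p\|$, Lemma 6(b) also gives $\mathbb E\|Q_N\|^2\le(\gamma L)^2Q$.

By Lemma 9(a), $H^2\mathbb E\|y_t\|^4\le\nu^2$ for $\nu=CH(\|p\|^2+\rho^2)$. So (1) gives $\mathbb E\|n_t\|^2\le\nu^2$, and Lemma 5(d) gives $\bar\Psi\ge\frac12G(v)-3\nu\|v\|$.

Apply Lemma 7 with $a=b$, insert (4), and use Young's inequality on the multiples of $\nu\|v\|$. This yields
$$\mathbb E\|v^{(r+1)}\|^2\le\Big(1+\frac\gamma{32\tau}\Big)\|v\|^2-\frac\gamma4G(v)+C\gamma(\mathcal E+\tau\nu^2+LQ).$$
Now take full expectations. By Lemma 10 and (3), both $\tau\mathbb E\nu^2$ and $L\,\mathbb EQ$ are $O(\mathcal E)$. Let $\bar v$ be the average of $v^{(r)}$ over $\mathcal T$. Lemma 8 and Jensen's inequality give
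$$\mathbb E\Big[G(\bar v)+\frac{\|\bar v\|^2}\tau\Big]\lesssim\frac{D^2}\tau e^{-c\mu\gamma R}+\mathcal E.\tag{6}$$

*Step 4: restoring the reference process.* We have $\bar x-x^*=\bar v+\bar p$. By convexity,
$$G(\bar v+\bar p)=G^{\bar p}(\bar v)+G(\bar p)+\langle\nabla G(\bar p),\bar v\rangle\le G^{\bar p}(\bar v)+G(\bar v)+\langle\nabla G(\bar p),\bar p\rangle .$$
Lemma 5(d), (1) and Young's inequality then give
$$G(\bar v+\bar p)\lesssim G(\bar v)+\frac{\|\bar v\|^2}\tau+\langle\bar p,A\bar p\rangle+\frac{\|\bar p\|^2}\tau+\tau H^2\|\bar p\|^4.$$
The first two terms are covered by (6). By Lemma 10 and $1/R\le\gamma/\tau$, the last three have expectation $O(\mathcal E)$. ∎

### B.2 Non-convex Case

Condition on $x=x^{(r)}$. In this subsection only, put
$$g=\nabla F(x),\qquad g_m=\nabla F_m(x)-g,\qquad\zeta_x^2=\beta^2\|g\|^2+\zeta^2,\qquad\rho_x^2=\gamma^2\zeta_x^2/M .$$
The condition on $\gamma$ gives $L^2\rho_x^2\le c_0^2\|g\|^2+L^2\rho^2$. Let $u_t=-\eta\sum_{s<t}g_{m_s}$. Then $u_N=0$, and $\mathbb E\|u_t\|^4\le4\rho_x^4$ by Lemma 6(a). Also,
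$$x_t-x-u_t=-\eta\sum_{s<t}\big(g+\nabla F_{m_s}(x_s)-\nabla F_{m_s}(x)+\xi_s\big).$$
Let $V=\max_{t\le N}\mathbb E\|x_t-x-u_t\|^2$. After absorbing a term $C\gamma^2L^2V$, we get
$$V\lesssim\gamma^2\big(\|g\|^2+L^2\rho^2+\sigma^2/N\big).$$

Write $\mathbb Ex_N-x=-\gamma(g+e)$. By smoothness, $\|e-e'\|^2\le L^2V$, where
$$e'=\operatorname{avg}_t\mathbb E\big[\nabla F_{m_t}(x+u_t)-\nabla F_{m_t}(x)\big].$$
We always have $\|e'\|\lesssim L\rho_x$. For $t=iK+k$ with $0\le k<K$,
$$\mathbb E[u_t\mid m_t=m]=h\Big(\frac i{M-1}-\frac kK\Big)g_m,$$
and the average of this over $t$ is $\frac\eta2g_m$. So, if $H<\infty$, Taylor's formula and $\sum_mg_m=0$ give
$$e'=\tfrac\eta2\operatorname{avg}_m\big(\nabla^2F_m(x)-\nabla^2F(x)\big)g_m+O(H\rho_x^2).$$
If $\beta\|g\|\ge\zeta$, then $L^2\rho_x^2\le2c_0^2\|g\|^2$. Otherwise $\zeta_x^2\le2\zeta^2$. In both cases,
$$\|e'\|^2\lesssim c_0^2\|g\|^2+\Gamma,\qquad\Gamma=\min\{L^2\rho^2,\ \eta^2\delta^2\zeta^2+H^2\rho^4\}.$$
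Since $\mathbb E\|x_N-x\|^2\le V$, smoothness of $F$ gives
$$\begin{aligned}\mathbb EF(x_N)-F(x)&\le-\frac\gamma2\|g\|^2+\frac\gamma2\|e\|^2+\frac{LV}2\\&\le-\frac\gamma4\|g\|^2+C\gamma\Big(\frac{L\gamma\sigma^2}N+\gamma L^3\rho^2+\Gamma\Big).\end{aligned}$$
Summing over the rounds completes the proof. ∎

### B.3 Proof of Corollary 2

The function $\mathcal E$ is nondecreasing in $\gamma$, and $\mathcal E(a\gamma,\tau)\le a^4\mathcal E(\gamma,\tau)$ for $a\ge1$. In the strongly convex case, take
$$\gamma=\min\Big\{\frac{c_0}L,\frac\Lambda{\mu R}\Big\},\qquad\Lambda=c^{-1}\log(e+\mu D^2/E_{\rm sc}),$$
with $\gamma=c_0/L$ if $E_{\rm sc}=0$. Since $R\ge\kappa$, we have $\tau\asymp1/\mu$. The error is therefore $O(\Lambda^4E_{\rm sc}+\mu D^2e^{-cc_0R/\kappa})$.

In the general convex case, take $\gamma=\min\{c_0/L,\tau_*/R\}$ and use that $\mathcal E_R$ is nondecreasing. For the explicit form of $E_{\rm c}$, note that balancing $D^2/\tau$ with a monomial $a\tau^k$ gives the value $(aD^{2k})^{1/(k+1)}$. A minimum of monomials gives the minimum of these values, and a sum gives their sum up to constants.

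The same rule, applied to $\Delta/(\gamma R)$, gives the non-convex bound. ∎

### B.4 Helpful Lemmas

**Lemma 5.** Let $f$ be centered. For all $u,v,y$:

(a) $\|\nabla f(u)\|^2\le4Lf(v)+2L^2\|u-v\|^2$.

(b) $\langle\nabla f(u),v\rangle\ge f(v)-\frac L2\|u-v\|^2$.

(c) $\langle\nabla f(u),v\rangle\le f(v)+\frac L2\|u\|^2$.

(d) If $\nabla^2f$ is $H$-Lipschitz, then
$$\tfrac12f(v)-3H\|y\|^2\|v\|\le f^y(v)\le2f(v)+2H\|y\|^2\|v\|.$$

*Proof.* Part (a) follows from $\|\nabla f(v)\|^2\le2Lf(v)$. For (b) and (c), use
$$\langle\nabla f(u),v\rangle=f(v)-f^u(v-u)+f^u(-u),\qquad0\le f^u(\cdot)\le\tfrac L2\|\cdot\|^2 .$$

For (d), the map $y\mapsto f(y+v)-f(y)$ has Hessian of norm at most $H\|v\|$. Expanding this map and $\nabla f(y)$ at $y=0$ gives
$$|f^y(v)-f(v)-\ell(y)|\le H\|y\|^2\|v\|,$$
where $\ell(y)=\langle\nabla f(v)-\nabla^2f(0)v,y\rangle$ is linear in $y$. From $f^{2y}(v)\ge0$ we get $\ell(y)\ge-\frac12f(v)-2H\|y\|^2\|v\|$. From $f^{-y}(v)\ge0$ we get $\ell(y)\le f(v)+H\|y\|^2\|v\|$. ∎

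Part (d) overcomes obstacle (ii) of the introduction, because its error is only linear in $\|v\|$.

**Lemma 6.** (a) If $\sum_ma_m=0$ and $\operatorname{avg}_m\|a_m\|^2\le\zeta^2$, then $\mathbb E\|\eta\sum_{s<t}a_{m_s}\|^4\le4\rho^4$ for $t\le N$.

(b) For deterministic vectors with $\|u_s\|\le U$, we have $\mathbb E\|\eta\sum_{s<t}B_{m_s}u_s\|^2\le2\gamma^2\delta^2U^2/M$ for $t\le N$.

*Proof.* (a) By convexity, it suffices to treat $t=iK$. Hoeffding (1963, Theorem 4) states that a continuous convex function of a sum of draws from a finite list of reals has no larger mean without replacement than with replacement. For scalars, this gives
$$\mathbb E\Big(\sum_{j\le i}a_{\pi_j}\Big)^4\le\sum_ma_m^4+3\Big(\sum_ma_m^2\Big)^2\le4\Big(\sum_ma_m^2\Big)^2.$$
For vectors, apply this to $\langle a_m,\omega\rangle$ and average over a standard Gaussian $\omega$. Here $\mathbb E\langle u,\omega\rangle^4=3\|u\|^4$ and $\mathbb E(\sum_m\langle a_m,\omega\rangle^2)^2\le3(\sum_m\|a_m\|^2)^2$. Finally, $h^2M\zeta^2=\rho^2$.

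(b) Write the sum as $\sum_{i=1}^MB_{\pi_i}U_i$ with $\|U_i\|\le hU$. Since $\sum_mB_m=0$, its second moment equals
$$\frac M{M-1}\sum_i\operatorname{avg}_m\|B_mU_i\|^2-\frac1{M-1}\operatorname{avg}_m\Big\|B_m\sum_iU_i\Big\|^2\le2M\delta^2h^2U^2.\qquad∎$$

**Lemma 7.** Let $v_0=v$ be fixed, and let
$$v_{t+1}=v_t-\eta\big(\nabla\Psi_t(v_t)+n_t+q_t+\xi_t\big),$$
where the centered functions $\Psi_t$ and the vectors $n_t,q_t$ are determined by the permutation. Put $Q_t=\eta\sum_{s<t}q_s$ and $\bar\Psi=\operatorname{avg}_t\mathbb E\Psi_t(v)$. Suppose that, for all $t$,
$$\mathbb E\|n_t\|^2\le\nu^2,\qquad\mathbb E\|Q_t\|^2\le Q,\qquad\mathbb EQ_N=0,\qquad\mathbb E\|Q_N\|^2\le\gamma LQ.$$
Then, for every fixed vector $a$,
$$\mathbb E\|v_N+a\|^2\le\|v\|^2-\gamma\bar\Psi+2\gamma\nu\|v\|+2\langle a,v\rangle+2\|a\|^2+C\gamma\big(LQ+\gamma\nu^2+\gamma\sigma^2/N\big).$$

*Proof.* Let $V=\max_t\mathbb E\|v_t-v\|^2$ and $W=\gamma^2(L\bar\Psi+\nu^2+\sigma^2/N)$. Lemma 5(a) and the orthogonality of the noise terms give
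$$\mathbb E\|v_t-v+Q_t\|^2\lesssim W+\gamma^2L^2V.$$
Hence $V\lesssim W+Q$ and $\mathbb E\|v_N-v\|^2\lesssim W+\gamma LQ$. By Lemma 5(b),
$$\mathbb E\langle v_N-v,v\rangle\le-\gamma\bar\Psi+\tfrac12\gamma LV+\gamma\nu\|v\|.$$
Insert these bounds into
$$\|v_N+a\|^2\le\|v\|^2+2\langle v_N-v+a,v\rangle+2\|v_N-v\|^2+2\|a\|^2 .$$
The coefficient of $\bar\Psi$ is at most $-2\gamma+C\gamma^2L\le-\gamma$. ∎

**Lemma 8.** Let $a_r\ge0$ and $f_r\ge\mu a_r/2$ satisfy $a_0\le D^2$ and
$$a_{r+1}\le\Big(1+\frac\gamma{32\tau}\Big)a_r-\frac\gamma4f_r+\gamma E$$
for some $E\ge0$. Then the average of $f_r+a_r/\tau$ over $\mathcal T$ is $O(D^2\tau^{-1}e^{-\mu\gamma R/64}+E)$.

*Proof.* If $\tau=\gamma R$, then $\mu\gamma R\le1$ and $a_r\lesssim D^2+\tau E$ for all $r\le R$. If $\tau=1/\mu$, then
$$a_{r+1}\le(1-\gamma\mu/32)a_r-\tfrac\gamma8f_r+\gamma E,$$
so $a_r\le D^2e^{-\gamma\mu r/32}+32\tau E$. In either case, sum the recursion over $\mathcal T$ and use $\gamma|\mathcal T|\ge\tau/2$. ∎

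**Lemma 9.** The quadratic model satisfies:

(a) $\mathbb E\|z_t\|^4\lesssim\rho^4$ for $t\le N$.

(b) $\operatorname{avg}_m\|e_m\|^2\lesssim\theta^2h^2\zeta^2$.

(c) $\|\bar e\|\lesssim\gamma\delta h\zeta$.

*Proof.* (a) By Lemma 6(a) and Minkowski's inequality, $Y=\max_t(\mathbb E\|z_t\|^4)^{1/4}$ satisfies $Y\le\sqrt2\rho+\gamma LY$.

(b) A visit to client $l$ is the affine map
$$z\mapsto z-hP_l(g_l+A_lz),\qquad P_l=\frac1K\sum_{k<K}(I-\eta A_l)^k,$$
where $\|P_l\|\le1$ and $\|P_l-I\|\le hL$.

For a set $S$ of clients and $0\le i\le M-|S|$, let $\bar z_S(i)$ be the mean point reached from $0$ after visiting $i$ clients drawn without replacement from outside $S$. For $i<M-|S|$, conditioning on draw $i+1$ gives
$$\bar z_S(i+1)-\bar z_S(i)=-\frac h{M-|S|}\sum_{l\notin S}P_l\big(g_l+A_l\bar z_{S\cup\{l\}}(i)\big).\tag{7}$$
Put $Z_S=\zeta+\sum_{l\in S}\|g_l\|$. We prove by induction on $i$, simultaneously for all $S$, that
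$$\Big\|\bar z_S(i)-\frac{ih}{M-|S|}\sum_{l\in S}g_l\Big\|\le5\gamma LhZ_S,\qquad\text{and hence}\qquad\|\bar z_S(i)\|\le2hZ_S.\tag{8}$$
For $i=0$ the fraction is read as zero, and there is nothing to prove. For the induction step, use $-\sum_{l\notin S}g_l=\sum_{l\in S}g_l$ and $\sum_l\|g_l\|\le M\zeta$. Each increment (7) then differs from $\frac h{M-|S|}\sum_{l\in S}g_l$ by at most
$$\frac h{M-|S|}\sum_{l\notin S}hL\big(3\|g_l\|+2Z_S\big)\le\frac{5\gamma LhZ_S}{M-|S|}.$$
There are at most $M-|S|$ increments, which proves (8).

Now let $t=iK+k$ with $0\le k<K$. Given $m_t=m$, the point $z_{iK}$ has mean $\bar z_{\{m\}}(i)$, and
$$z_t=z_{iK}-\eta\sum_{j<k}(I-\eta A_m)^j(g_m+A_mz_{iK}).$$
Therefore (8) gives
$$\mathbb E[z_t\mid m_t=m]=h\Big(\frac i{M-1}-\frac kK\Big)g_m+O\big(\gamma Lh(\zeta+\|g_m\|)\big).\tag{9}$$
The first term averages over $t$ to $\frac h{2K}g_m$, which proves (b).

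(c) We have
$$\mathbb Ez_{t+1}=(I-\eta A)\mathbb Ez_t-\eta\operatorname{avg}_mB_m\mathbb E[z_t\mid m_t=m].$$
By (9), the last average has norm $O(\delta h\zeta)$. Thus $\|\mathbb Ez_t\|\lesssim\gamma\delta h\zeta$ for all $t\le N$. ∎

**Lemma 10.** For all $r$, $\mathbb E\|p^{(r)}\|^4\lesssim(\gamma L\rho^2)^2$. Moreover, $\mathbb E\langle\bar p,A\bar p\rangle\lesssim L\rho^2/R$.

*Proof.* By (2), Cauchy–Schwarz and $\operatorname{avg}_tA_{m_t}=A$, every $u$ satisfies
$$|\langle z_N,u\rangle|\le\gamma\big(L\operatorname{avg}_t\|z_t\|^2\big)^{1/2}\|A^{1/2}u\|.$$
So $z_N$ is the image under $A^{1/2}$ of a vector of squared norm at most $\gamma^2L\operatorname{avg}_t\|z_t\|^2$. By Lemma 9(a), we can write
$$\varepsilon:=z_N-b=A^{1/2}\omega,\qquad\mathbb E\omega=0,\qquad\mathbb E\|\omega\|^4\lesssim(\gamma^2L\rho^2)^2.$$
Different rounds give independent copies of $\omega$.

An eigenvalue $\lambda$ of $A$ corresponds to an eigenvalue of $J$ in $[0,1-\gamma\lambda/2]$. Hence $\sum_{k\ge0}AJ^k\preceq(2/\gamma)I$. In particular, $\sum_k\|J^k\varepsilon\|^2\le2\|\omega\|^2/\gamma$.

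Independent mean-zero vectors satisfy $\mathbb E\|\sum X_k\|^4\le\sum\mathbb E\|X_k\|^4+3(\sum\mathbb E\|X_k\|^2)^2$. Since $p^{(r)}$ is such a sum, with $X_k$ distributed as $J^k\varepsilon$,
$$\mathbb E\|p^{(r)}\|^4\le4\,\mathbb E\Big(\sum_k\|J^k\varepsilon\|^2\Big)^2\lesssim(\gamma L\rho^2)^2.$$

Finally, $A^{1/2}\bar p=|\mathcal T|^{-1}\sum_{s<R}W_s\omega^{(s)}$, where $W_s=\sum_{r\in\mathcal T,\,r>s}AJ^{r-1-s}$ has norm at most $2/\gamma$. Independence and $|\mathcal T|\ge R/2$ give the second claim. ∎

## Appendix C. Proof of Theorem 3

We will prove the following statement: if $\max\{\mu,L/R\}\le\lambda\le L/C_0$, then
$$\operatorname{Err}(\eta,w)\gtrsim\min\{\lambda D^2,\mathcal E_R(1/\lambda)\}.\tag{10}$$

The strongly convex claim is (10) with $\lambda=\mu$. In the general convex case with $R\ge C_0$ and $E_{\rm c}\ge LD^2/R$, take $\lambda=\min\{1/\tau_*,L/C_0\}$. Then $\mathcal E_R(1/\lambda)\ge\lambda D^2$, and (10) gives $\operatorname{Err}\gtrsim\min\{E_{\rm c},LD^2\}$.

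If $\eta\le1/(LMK)$, take $F_m(x)=Lx^2/(4R)$ and $x^{(0)}=D$, without noise. All global models are at least $D/2$, so $\operatorname{Err}\gtrsim LD^2/R$. This covers the remaining cases $E_{\rm c}<LD^2/R$ and $R<C_0$.

### C.1 Lower Bound for the Optimization Term

Call round $r$ *late* if $\gamma\lambda r\ge1/2$. Suppose that the late rounds have total weight less than $1/2$. Take $F_m(x)=\lambda x^2/2$ and $x^{(0)}=D$, without noise. All iterates are nonnegative, and $x^{(r)}\ge(1-\gamma\lambda r)D\ge D/2$ whenever $r$ is not late. The error is at least $\lambda D^2/32$, which proves (10).

From now on, the late rounds have weight at least $1/2$. In particular, $\gamma\ge1/(2\lambda R)$. It suffices to obtain each term of $\mathcal E_R(1/\lambda)$ on a separate instance.

All instances below start at their minimizer $0$. Let $\hat x$ denote the first coordinate of the weighted average. Put $s_m=1$ for $m\le M/2$ and $s_m=-1$ otherwise, and let $S_t=s_{m_t}$. Since $\mathbb Es_{\pi_i}s_{\pi_j}=-1/(M-1)$ for $i\ne j$, any real numbers $a_i$ with mean $\bar a$ satisfy
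$$\mathbb E\Big(\sum_ia_is_{\pi_i}\Big)^2=\frac M{M-1}\sum_i(a_i-\bar a)^2.\tag{11}$$

### C.2 Lower Bounds for the Noise and Random-Order Terms

For $a\in[\lambda,L]$, take $F_m(x)=\frac a2x^2+\zeta s_mx$, with independent noise uniform on $\{\pm\sigma\}$. Put $q=(1-\eta a)^K$ and $u=1-q^M\gtrsim\min\{1,\gamma a\}$. Then $x^{(r+1)}=q^Mx^{(r)}+\varepsilon_r$, where the $\varepsilon_r$ are independent copies of
$$\varepsilon=-\frac\zeta a\sum_{i=1}^M(1-q)q^{M-i}s_{\pi_i}-\eta\sum_{t<N}(1-\eta a)^{N-1-t}\xi_t.$$
The sums of the coefficients $(1-q)q^{M-i}$ over the two halves of the round differ by $(1-q^{M/2})^2\ge u^2/4$. The coefficients of the $\xi_t$ sum to $-u/a$. By (11) and Cauchy–Schwarz,
$$\mathbb E\varepsilon^2\ge\frac{u^4\zeta^2}{16a^2M}+\frac{u^2\sigma^2}{a^2N}.$$
The output $\hat x$ is a linear combination of $\varepsilon_0,\dots,\varepsilon_{R-1}$. Its coefficients sum to $\sum_rw_r(1-q^{Mr})/u\gtrsim1/u$, because $q^{Mr}\le e^{-1/2}$ for late $r$. Cauchy–Schwarz now gives
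$$\operatorname{Err}\ge\frac a2\mathbb E\hat x^2\gtrsim\frac{\sigma^2}{aMKR}+\frac{\min\{1,\gamma a\}^2\zeta^2}{aMR}.\tag{12}$$
Taking $a=\lambda$ gives the noise term of $\mathcal E_R(1/\lambda)$.

Fix a small absolute constant $c_1$ and a large absolute constant $C_1$. Put $C_0=4C_1$ and $\ell=\min\{L/4,c_1/\gamma\}$.

If $\ell<C_1\lambda$, then $\gamma\lambda>c_1/C_1$. Since $\lambda\ge L/R$, (12) with $a=\lambda$ gives
$$\operatorname{Err}\gtrsim\frac{\zeta^2}{\lambda MR}\ge\frac{L\zeta^2}{\lambda^2MR^2}.$$
This dominates the other three terms of $\mathcal E_R(1/\lambda)$, so (10) holds.

We may therefore assume $\ell\ge C_1\lambda$. Put $\vartheta=1/K+\gamma\ell$. We will show that
$$\operatorname{Err}\gtrsim\frac{\ell\rho^2}R+\min\Big\{\ell,\frac{\delta^2}\lambda\Big\}\frac{\vartheta^2\rho^2}M+\min\Big\{\ell\rho^2,\frac{H^2\rho^4}\lambda\Big\}.\tag{13}$$
This suffices. Indeed, for $\gamma_0=1/(\lambda R)\le1/L$, we have $\gamma\gtrsim\gamma_0$, $\gamma\ell\gtrsim\gamma_0L$ and $\gamma^2\ell\gtrsim\gamma_0^2L$. So (13) dominates the last three terms of $\mathcal E_R(1/\lambda)$.

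The first term of (13) follows from (12) with $a=\ell$. The remaining instances have no noise, and we may assume $\zeta>0$.

### C.3 Lower Bound for the Hessian Dissimilarity Term

Assume $\delta>0$. Let $\delta_0=\min\{\delta,\sqrt{\lambda\ell}/2\}$, and let $a\in\{\ell,\ell/2\}$ be chosen below. Take
$$F_m(x,y)=\lambda x^2+\frac a2y^2+s_m(\delta_0xy+\zeta y).\tag{14}$$
Since $\ell\ge4\lambda$, each Hessian lies between $\lambda I$ and $2\ell I$. Its distance from the average Hessian is $\delta_0$. With $\alpha_1=1-2\eta\lambda$ and $\alpha_2=1-\eta a$, the updates are
$$x_{t+1}=\alpha_1x_t-\eta\delta_0S_ty_t,\qquad y_{t+1}=\alpha_2y_t-\eta S_t(\zeta+\delta_0x_t).$$
Unrolling one round gives $x_N=Ux_0+Vy_0+W$. The coefficient $V$ is odd in the signs, so $\mathbb EV=0$. Both $U-\alpha_1^N$ and $(\delta_0/\zeta)W$ have the form
$$\sum_{n\ge1}(\eta\delta_0)^{2n}\sum_{t_1<\dots<t_{2n}}\chi_{t_1,\dots,t_{2n}}\,S_{t_1}\cdots S_{t_{2n}},\tag{15}$$
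with deterministic weights $\chi\in[0,1]$.

*Bounding the terms of (15).* Compare coefficients in $\prod_i(1+zs_{\pi_i})=(1-z^2)^{M/2}$. A product of signs at $k$ distinct positions has mean zero for odd $k$. For even $k$, its mean has absolute value $\binom{M/2}{k/2}/\binom Mk$. This is at most $2/M$ for $0<k<M$, because $\binom Mk\ge\binom{M/2}{k/2}^2$.

Fix $t_1,\dots,t_{2n-1}$, and consider the set of client positions that occur an odd number of times in the product. At most one choice of position for $t_{2n}$ makes this set empty, and at most one makes it full. Hence $\sum_{t_{2n}}|\mathbb ES_{t_1}\cdots S_{t_{2n}}|\le4K$. The mean of the $n$-th term of (15) therefore has absolute value at most
$$4h\delta_0\frac{(\gamma\delta_0)^{2n-1}}{(2n-1)!}.$$
Since $h\delta_0^2\le c_1\lambda$ and $\gamma\delta_0\le c_1$, we obtain $\mathbb EU\ge1-3\gamma\lambda>0$ and
$$\mathbb EW=\eta^2\delta_0\zeta\sum_{s<t}\alpha_1^{N-1-t}\alpha_2^{t-1-s}\,\mathbb ES_sS_t+O\big(h\zeta(\gamma\delta_0)^3\big).$$

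*The leading term.* The mean $\mathbb ES_sS_t$ is $1$ within a client's block and $-1/(M-1)$ otherwise. Over $n$ consecutive indices, $\sum_{s<t}(t-s)=(n^3-n)/6$. Thus
$$\sum_{s<t}\mathbb ES_sS_t=-\frac N2,\qquad\sum_{s<t}(t-s)\,\mathbb ES_sS_t=-\frac{N(NK+1)}6 .$$
Also, $\sum_{s<t}|\mathbb ES_sS_t|\le4NK$ and
$$\alpha_1^{N-1-t}\alpha_2^{t-1-s}=1-\eta a(t-1-s)+O(\gamma\lambda+\gamma^2\ell^2).$$
Combining these facts gives
$$\mathbb EW=\gamma h\delta_0\zeta\Big[\frac{\gamma a}6-\frac1{2K}+O\big((c_1+C_1^{-1})\vartheta\big)\Big].$$
Let $f(a)=\gamma a/6-1/(2K)$. Since $14f(\ell)-16f(\ell/2)=\vartheta$, one of the two choices of $a$ has $|f(a)|\ge\vartheta/30$. For this choice, with $c_1$ small and $C_1$ large, $|\mathbb EW|\gtrsim\gamma h\delta_0\zeta\vartheta$.

Rounds are independent, so the first coordinate satisfies $\mathbb Ex^{(r)}=\mathbb EW\sum_{k<r}(\mathbb EU)^k$. These means all have the same sign. For late $r$, the geometric sum is $\gtrsim1/(\gamma\lambda)$. Therefore
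$$\operatorname{Err}\ge\lambda(\mathbb E\hat x)^2\gtrsim\frac{\delta_0^2}\lambda\vartheta^2h^2\zeta^2,$$
which is the second term of (13).

### C.4 Lower Bound for the Hessian Variation Term

Assume $H>0$. On $\mathbb R^2$, define
$$\varphi(u)=\begin{cases}(3+6\|u\|^2-\|u\|^4)/8,&\|u\|\le1,\\ \|u\|,&\|u\|\ge1.\end{cases}$$
Its Hessian is $\frac12(3-\|u\|^2)I-uu^\top$ inside the unit disk and $(I-uu^\top/\|u\|^2)/\|u\|$ outside. So $\varphi$ is convex and $\frac32$-smooth, with a $3$-Lipschitz Hessian.

Put $X=\max\{3\ell/H,\rho\sqrt{\ell/\lambda}\}$, and take
$$F_m(x,y)=\frac\lambda2(x^2+y^2)+\ell X^2\Big[\varphi\Big(1+\frac xX,\frac yX\Big)-1-\frac xX\Big]+\zeta s_my.$$
The bracket is nonnegative and vanishes at the origin. Each $F_m$ is $\lambda$-strongly convex and $2\ell$-smooth. All clients have the same Hessian, and it is $H$-Lipschitz.

As long as $x_t\ge0$, the updates are
$$x_{t+1}=(1-\eta\lambda)x_t+\eta\ell Xf_t,\qquad y_{t+1}=(1-\eta a_t)y_t-\eta\zeta S_t,$$
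where $0\le a_t\le2\ell$ and
$$f_t=1-\Big(1+\frac{y_t^2}{(X+x_t)^2}\Big)^{-1/2}\ge\frac14\min\Big\{1,\frac{y_t^2}{(X+x_t)^2}\Big\}.$$
Thus $x_t\ge0$ at all times.

*The second coordinate fluctuates.* Condition on the start of a round. Call $t$ a *middle step* if $N/4\le t\le3N/4$. At least $N/2$ steps are middle steps. Let $Z_t=-\eta\zeta\sum_{s<t}S_s$ and $j=t/K$. At a middle step, (11) gives
$$\mathbb EZ_t^2\ge h^2\zeta^2\Big(j-\frac14-\frac{j^2}M\Big)\ge\frac{\rho^2}{16}.$$
Lemma 6(a) gives $\mathbb EZ_t^4\le4\rho^4$. By the Paley–Zygmund inequality and the symmetry of $Z_t$, we have $|y_0+Z_t|\ge|y_0|+\rho/8$ with probability at least $2^{-12}$.

Next, $y_t-y_0-Z_t=-\eta\sum_{s<t}a_sy_s$. Since $\gamma\ell\le c_1$, this gives first $\max_t\mathbb E|y_t|\lesssim|y_0|+\rho$, and then
$$\mathbb E|y_t-y_0-Z_t|\lesssim c_1(|y_0|+\rho).$$
For small $c_1$, Markov's inequality shows that this difference exceeds $|y_0|+\rho/16$ with probability at most $c_2=2^{-13}$. Removing the conditioning, every middle step of every round satisfies
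$$\mathbb P(|y_t|\ge\rho/16)\ge c_2 .$$

*The first coordinate drifts.* Put $X_0=\ell\rho^2/(\lambda X)$. Note that $X_0\le X$ and $\rho\le X$. Consider a middle step.

If $\mathbb Ex_t\le c_2X/2$, then with probability at least $c_2/2$ both $x_t\le X$ and $|y_t|\ge\rho/16$ hold. In that case $\ell X\,\mathbb Ef_t\gtrsim\ell\rho^2/X=\lambda X_0$. Otherwise $\lambda\mathbb Ex_t\gtrsim\lambda X_0$. Hence, at every step,
$$\mathbb Ex_{t+1}\ge(1-2\eta\lambda)\mathbb Ex_t+c\eta\lambda X_0\,\mathbf 1\{t\text{ is a middle step}\}.$$
Over one round this gives $\mathbb Ex^{(r+1)}\ge(1-2\gamma\lambda)\mathbb Ex^{(r)}+c\gamma\lambda X_0$. So $\mathbb Ex^{(r)}\gtrsim X_0$ for late $r$, and
$$\operatorname{Err}\ge\frac\lambda2(\mathbb E\hat x)^2\gtrsim\lambda X_0^2=\min\Big\{\frac{H^2\rho^4}{9\lambda},\ \ell\rho^2\Big\}.$$
This is the last term of (13), and Theorem 3 follows. ∎

## Appendix D. Proof of Proposition 4

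Let $u^{(r)}=x^{(r)}-x^*$, and take $P_m$ as in Lemma 9. A round of PFL is
$$u^{(r+1)}=u^{(r)}-h(\tilde Au^{(r)}+\tilde g),\qquad\tilde A=\operatorname{avg}_mP_mA_m,\qquad\tilde g=\operatorname{avg}_mP_mg_m .$$
Here $A/2\preceq\tilde A\preceq A$. Solving the recursion gives
$$G(u^{(R)})\lesssim LD^2e^{-\mu hR}+\langle\tilde g,A^{-1}\tilde g\rangle .$$
We bound the last term in two ways. First, $P_m=I-A_mC_m$ with $\|C_m\|\le h$, so $\tilde g=-\operatorname{avg}_mA_mC_mg_m$. Cauchy–Schwarz, as in Lemma 10, gives the bound $Lh^2\zeta^2$. Second, define $P$ from $A$ as $P_m$ is defined from $A_m$. Telescoping gives $\|P_m-P\|\le h\delta$, and $\tilde g=\operatorname{avg}_m(P_m-P)g_m$. This gives the bound $\delta^2h^2\zeta^2/\mu$.

For the lower bound, repeat Appendix C.1 with $\lambda=\mu$ and $h$ in place of $\gamma$. We may then assume that the rounds with $h\mu r\ge1/2$ have weight at least $1/2$, so $h\ge1/(2\mu R)$. Use instance (14) with $a=\ell=L/4$, started at $0$.

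Let $\nu_1,\nu_2\in[1-\eta L,1]$ be the eigenvalues of $I-\eta A_m$. The off-diagonal entry of $(I-\eta A_m)^k$ is $-\eta\delta_0s_m\sum_{j<k}\nu_1^j\nu_2^{k-1-j}$. Since $K\ge2$, the first coordinate of $\tilde g$ is at most $-h\delta_0\zeta/8$.

By symmetry, $\tilde A$ is diagonal, and $\tilde A_{11}\le2\mu$. The first coordinate of $u^{(r)}$ is therefore nonnegative for all $r$, and it is $\gtrsim h\delta_0\zeta/\mu$ when $h\mu r\ge1/2$. The error is $\gtrsim h^2\delta_0^2\zeta^2/\mu\gtrsim L_\delta\zeta^2/(\mu^2R^2)$. ∎
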